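# JetSearch: Rate-Optimal Noise-Free Bayesian Optimization for Analytic Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization commonly models a deterministic objective by a Gaussian process with a squared exponential kernel. The smallest expected simple regret attainable in this model has been unknown. We show that with $n$ exact evaluations in dimension $d$ it is $\exp(-\Theta(n^{1+1/d}\log n))$. For rational quadratic kernels it is $\exp(-\Theta(n^{1+1/d}))$. Both rates are faster than exponential in every fixed dimension, and both exponents are $n$ times those of the best non-adaptive design. For the upper bound, we prove that near-ties between many almost independent candidates are very unlikely. We also prove that a constant factor more evaluations raises the interpolation error on an arbitrary set to any fixed power. Matching lower bounds hold for all policies.

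## 1 Introduction

Bayesian optimization (e.g. [14]) searches for the maximum of an expensive function by treating the function as a draw from a Gaussian process. A policy picks evaluation points one at a time and then recommends a point. Its *simple regret* is the gap between the maximum and the value at the recommendation. When the function is a deterministic simulator, the evaluations carry no noise.

The natural measure of a policy in this model is its regret averaged over the prior. Acquisition rules such as expected improvement are one-step approximations to the policy that minimizes this average. The most familiar prior, the squared exponential, has analytic sample paths, as do the rational quadratic and spectral mixture priors.

**The problem: the Bayes-optimal rate for analytic priors.** How small can the expected regret be after $n$ evaluations, and how much does adaptivity help? Vazquez and Bect [21] identified the average-case behaviour of adaptive optimization as an open problem. Three lines of work bear on it.

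- *Uniform approximation:* One bounds the regret by an error that holds over the whole domain. Hölder kernels give polynomial rates [12]. For the squared exponential kernel, interpolation on a grid gives $\exp(-cn^{1/d}\log n)$ [24, Ch. 11]. Analyses over a ball of the reproducing kernel Hilbert space [6, 13, 23], and Bayesian analyses through posterior variances [19], use similar global quantities. They do not exploit the fact that a random function seldom has many near-maximizers.
- *Branch and bound:* De Freitas, Smola and Zoghi [9] obtain regret $O(\exp(-\tau n/(\log n)^{d/4}))$ with high probability; see also [15]. The constants depend on the shape of the sample path near its maximum. Such bounds leave the expectation undetermined, because it is governed by rare degenerate paths.
- *Brownian motion:* Here average-case results are available. Adaptive policies beat every polynomial rate [8], and $O(\log^2(1/\varepsilon))$ evaluations suffice on average for accuracy $\varepsilon$ [11]. A lower bound is given in [7]. These arguments rely on the Markov property in one dimension.

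To our knowledge, the best bound on the expected regret for the squared exponential prior is thus the one from uniform approximation, which needs no adaptivity.

**Our solution: JetSearch.** We determine the optimal expected regret up to the constant in the exponent.

| Prior | Best non-adaptive policy | Best adaptive policy |
|---|---|---|
| Squared exponential, spectral mixture | $\exp(-\Theta(n^{1/d}\log n))$ | $\exp(-\Theta(n^{1+1/d}\log n))$ |
| Rational quadratic | $\exp(-\Theta(n^{1/d}))$ | $\exp(-\Theta(n^{1+1/d}))$ |

**JetSearch in a nutshell.** The policy keeps a set of candidates and repeats three steps, squaring its error tolerance each time.

1. Select a *skeleton*: a subset whose values nearly determine those at all candidates, and which has no redundant point.
2. Measure a *jet*, meaning all derivatives up to a fixed order, at each skeleton point by finite differences.
3. Interpolate, and discard the candidates that are visibly suboptimal.

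The analysis has three parts.

1. **Amplification by jets** (§3). Jets on a skeleton raise the interpolation error to a prescribed power, whatever the geometry of the candidates.
2. **A bound on near-ties** (§4). At accuracy $e^{-m}$, each additional skeleton point costs a factor $e^{-m}$ in probability. The budget per stage can therefore halve whenever $m$ doubles.
3. **Matching lower bounds** (§5). These cover the failure probability, the accuracy reached with constant probability, and non-adaptive policies.

## 2 Overview of Noise-Free Bayesian Optimization

Let $\mathcal X=[-1,1]^d$. Let $f$ be a centred stationary Gaussian process with kernel
$$k(x,y)=\int_{\mathbb R^d}e^{i\omega\cdot(x-y)}S(\omega)\,d\omega ,$$
where $S$ is an even probability density. We assume that for some $\gamma\in\{1,2\}$ and $b>0$:

- **(A1)** *(Paths are analytic.)* $\int e^{b|\omega|^\gamma}S(\omega)\,d\omega<\infty$.
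- **(A2)** *(No frequencies are missing.)* $S(\omega)\ge b\,e^{-|\omega|^\gamma/b}$ for all $\omega$.

Other boxes reduce to $\mathcal X$ by rescaling. Put
$$\ell_n=n^{1/d}\quad(\gamma=1),\qquad \ell_n=n^{1/d}\log n\quad(\gamma=2).$$
Positive constants $c,C$ may change between occurrences. They depend only on $d$ and $k$, as do the thresholds implicit in the word "large". The *degree* of a polynomial is its largest degree in a single variable, and $\|\cdot\|_{\mathcal X}$ is the supremum norm on $\mathcal X$.

### 2.1 Examples: Squared Exponential and Rational Quadratic Priors

For a squared exponential kernel with arbitrary length scales, $S$ is a Gaussian density, so the assumptions hold with $\gamma=2$. They also hold for spectral mixture kernels, where $S$ is a finite mixture of non-degenerate Gaussians.

For the rational quadratic kernel $(1+|x-y|^2/(2\nu))^{-\nu}$, the density $S$ is that of $\sqrt V\,G$. Here $G$ is standard normal and $V$ is an independent Gamma variable with shape and rate $\nu$. The inequality $\sqrt V|G|\le (V+|G|^2)/2$ gives (A1) with $\gamma=1$. Restricting the mixture to $V\in[1+|\omega|,2+|\omega|]$ gives (A2).

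### 2.2 Recap of Policies and Posteriors

A *policy* chooses $X_1,\dots,X_n\in\mathcal X$ and a recommendation $X_{n+1}\in\mathcal X$. Each $X_t$ is a measurable function of $f(X_1),\dots,f(X_{t-1})$ and of independent randomness. The policy is *non-adaptive* if $X_1,\dots,X_n$ do not depend on $f$. Its regret is
$$r_n=f^*-f(X_{n+1}),\qquad f^*=\max_{\mathcal X}f .$$

Let $H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$. Since $k(x,x)=1$, we have $\|g\|_{\mathcal X}\le\|g\|_H$. We use two standard facts.

- For any orthonormal basis $(e_j)$ of $H$, we may write $f=\sum_j\xi_je_j$ with independent standard normal $\xi_j$.
- After adaptive evaluations at a finite set $Z$, the posterior is Gaussian and is the same as if $Z$ had been fixed. If $T$ evaluates a function or one of its derivatives at a point, the posterior standard deviation of $Tf$ is
$$\sup\{Tg:\ \|g\|_H\le1,\ g|_Z=0\}.\tag{1}$$

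### 2.3 The Optimal Rate

**Theorem 1.** *Assume (A1) and (A2). For all large $n$:*

*(a) There is a policy with $\mathbb P\big(r_n>\exp(-e^{cn})\big)\le e^{-cn\ell_n}$.*

*(b) Every policy has $\mathbb P\big(r_n>e^{-C\ell_n}\big)\ge e^{-Cn\ell_n}$.*

*(c) Every policy has $\mathbb P\big(r_n>\exp(-3^n)\big)\ge c$.*

*(d) The infimum of $\mathbb E r_n$ is $e^{-\Theta(n\ell_n)}$ over all policies, and $e^{-\Theta(\ell_n)}$ over non-adaptive policies.*

The doubly exponential accuracy in (a) is what one expects from Newton's method near a non-degenerate maximum. The main content of (a) is its failure probability, which requires handling very degenerate paths.

The exponent has a simple reading. With $n$ evaluations one can resolve $f$ everywhere to accuracy $e^{-c\ell_n}$. The obstruction is that about $n$ values may agree to this accuracy, which has probability $e^{-\Theta(n\ell_n)}$.

**Corollary 2.** *Let $0<\varepsilon\le\delta\le\delta_0$, where $\delta_0$ is a small constant, and put $\Lambda=\log(1/\delta)$. The least budget for which some policy has $\mathbb P(r_n>\varepsilon)\le\delta$ is of order*
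$$\log\log(1/\varepsilon)+\Lambda^{d/(d+1)}\quad(\gamma=1),\qquad \log\log(1/\varepsilon)+(\Lambda/\log\Lambda)^{d/(d+1)}\quad(\gamma=2).$$

*Proof.* By (a), it suffices that $e^{cn}\ge\log(1/\varepsilon)$ and $cn\ell_n\ge\Lambda$. Conversely, (c) forces $3^n\ge\log(1/\varepsilon)$. Part (b) forces $\varepsilon>e^{-C\ell_n}$ or $\delta\ge e^{-Cn\ell_n}$, and either gives $\Lambda\le Cn\ell_n$. Taking $\delta_0$ small excludes bounded budgets. ∎

**Structure of the rest of the paper.** Section 3 contains the interpolation theory. Section 4 presents the policy and proves the upper bounds. Section 5 proves the lower bounds. Routine estimates are in Appendix A.

## 3 Analyticity and Interpolation on Arbitrary Sets

The near-maximizers of a degenerate path may form clusters, thin ridges or mixtures of these. We therefore measure a set by the number of almost independent values that an analytic function can take on it.

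### 3.1 Background on Bergman Spaces

Let $\Omega_R=\{z\in\mathbb C^d:\operatorname{dist}(z,\mathcal X)<R\}$, a bounded convex domain. Let $\mathcal B_R$ be the real Hilbert space of holomorphic functions on $\Omega_R$ that are real at real points and satisfy $\|u\|_R^2=\int_{\Omega_R}|u|^2<\infty$.

For finite $Z\subset\mathcal X$, the *power function* is
$$P_R(x\mid Z)=\sup\{u(x):\ u\in\mathcal B_R,\ \|u\|_R\le1,\ u|_Z=0\}.$$
It equals the distance from the evaluation functional at $x$ to the span of the evaluation functionals on $Z$. If $\hat u$ is the minimum-norm interpolant of $u$ on $Z$, then $u-\hat u$ vanishes on $Z$ and has norm at most $\|u\|_R$. Hence
$$|u(x)-\hat u(x)|\le P_R(x\mid Z)\,\|u\|_R.\tag{2}$$

To each accuracy $e^{-m}$ we attach a radius $R$, a degree scale $D$ and a window $w_m(z)=\exp(-\frac\lambda2\sum_i z_i^2)$. With $R_0=\min(1,b/4)$, the parameters are:

| | $R(m)$ | $D(m)$ | $\lambda$ |
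|---|---|---|---|
| $\gamma=1$ | $R_0$ | $m$ | $m$ |
| $\gamma=2$ | $m^{1/4}$ | $m/\log m$ | $b/2$ |

In both cases $e^{-Cm}\le w_m\le1$ on $\mathcal X$, and $|1/w_m|\le e^{Cm}$ on $\Omega_{R(m)}$.

**Lemma 3.** *For each $K\ge1$ there is $K'$ such that the following hold for large $m$, with $R=R(m)$ and $D=D(m)$.*

*(i) If $R'\ge R_0$ and $u\in\mathcal B_{R'}$, then $|u|\le C\|u\|_{R'}$ on $\Omega_{R'/2}$ and $|\nabla u|\le C\|u\|_{R'}$ on $\mathcal X$.*

*(ii) Let $v$ be holomorphic on $\Omega_R$, real on $\mathcal X$, and bounded by $e^{Km}$ on $\Omega_{R/2}$. Then $\|v-p\|_{\mathcal X}\le e^{-m}$ for some real polynomial $p$ of degree at most $K'D$.*

*(iii) For every real polynomial $p$ we have $pw_m\in H$. If $p$ has degree at most $KD$, then $\|pw_m\|_H\le e^{K'm}\|p\|_{\mathcal X}$.*

*(iv) Almost surely $f$ extends to an element of $\mathcal B_{2R}$, and $\mathbb P(\|f\|_{2R}>e^m)\le2\exp(-e^m/4)$.*

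The proof is in Appendix A.

### 3.2 Independent Sets and Skeletons

**Definition 4.** A finite set $Z\subset\mathcal X$ is *$m$-independent* if $P_{R(m)}(z\mid Z\setminus\{z\})\ge e^{-m}$ for every $z\in Z$. It is an *$m$-skeleton* of $A$ if, in addition, $Z\subseteq A$ and $P_{R(m)}(x\mid Z)\le e^{-m}$ for all $x\in A$.

Equivalently, $Z$ is $m$-independent when it has *cardinal functions* $u_z\in\mathcal B_{R(m)}$ with
$$u_z(z')=\mathbf 1_{z=z'}\quad(z,z'\in Z),\qquad\|u_z\|_{R(m)}\le e^m.$$
Subsets of $m$-independent sets are $m$-independent.

**Proposition 5.** *Every finite $A\subset\mathcal X$ has an $m$-skeleton. There is a constant $K_1$ such that, for large $m$, every $m$-independent set has at most $(K_1D(m))^d$ points.*

*Proof.* We maximize a determinant, as for Fekete points and barycentric spanners [1]. Let $\Gamma_Z$ be the Gram matrix of the evaluation functionals on $Z$, with $\det\Gamma_\emptyset=1$. Adding a point $x$ multiplies the determinant by $P_R(x\mid Z)^2$. Choose $Z\subseteq A$ to maximize $e^{2m|Z|}\det\Gamma_Z$. Neither removing nor adding a point increases this quantity, which gives the two conditions of Definition 4.

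For the size bound, Lemma 3(i) and (ii) approximate each cardinal function $u_z$ within $e^{-m}$ by a polynomial $p_z$ of degree at most $K'D$. These polynomials lie in a space of dimension $M\le(K'D+1)^d$. Suppose $|Z|>M$, and keep $M+1$ points. The matrix $(p_z(z'))$ differs from the identity by at most $e^{-m}<1/(M+1)$ in each entry, so it is invertible. This gives $M+1$ linearly independent polynomials, a contradiction. ∎

### 3.3 Amplification by Jets

We use the Ohsawa–Takegoshi theorem for extension from a single point. Convex domains are pseudoconvex, so it applies to $\Omega_R$.

**Theorem 6** ([17]; see also [10, §3]). *Let $\Omega\subset\mathbb C^d$ be a bounded pseudoconvex domain, let $\psi$ be plurisubharmonic on $\Omega$, and let $x\in\Omega$ have $\psi(x)>-\infty$. There is a holomorphic $F$ on $\Omega$ with $F(x)=1$ and*
$$\int_\Omega|F|^2e^{-\psi}\le C_d(\operatorname{diam}\Omega)^{2d}e^{-\psi(x)}.$$

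The usual statement has a constant depending on $d$ and the diameter. The displayed power follows by rescaling.

The next proof uses a singular weight to turn high-order zeros into simple ones. This device comes from transcendence theory, in work of Bombieri [3], Skoda [18] and Waldschmidt [22]. We need it because its constants do not depend on the number or position of the zeros.

**Proposition 7.** *Fix an integer $\kappa\ge1$ and let $J=\binom{d\kappa-1+d}{d}$. Let $m$ be large, depending also on $\kappa$, and let $Z$ be an $m$-skeleton of a finite set $A$. Without evaluating $f$, one can find $T\subset\mathcal X$ with $|T|\le J|Z|$ and*
$$P_{2R(m)}(x\mid T)\le e^{-(\kappa-1)m}\qquad\text{for all }x\in A.$$

*Proof.* Write $R=R(m)$.

*Exact jets.* Let $G\in\mathcal B_{2R}$ have norm at most one, and suppose all its derivatives of order less than $d\kappa$ vanish on $Z$. By Lemma 3(i), $|G|\le C_1$ on $\Omega_R$ for a constant $C_1$. Fix $x\in A$ with $G(x)\ne0$. The function
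$$\psi=\frac2\kappa\log|G/C_1|$$
is plurisubharmonic and non-positive on $\Omega_R$. Theorem 6 gives $F$ with $F(x)=1$ and
$$\int_{\Omega_R}|F|^2\le\int_{\Omega_R}|F|^2e^{-\psi}\le CR^{2d}\,|G(x)/C_1|^{-2/\kappa}.$$

Near $z\in Z$ we have $|G(\zeta)|=O(|\zeta-z|^{d\kappa})$. So $e^{-\psi(\zeta)}$ is at least a positive multiple of $|\zeta-z|^{-2d}$, which is not locally integrable in $\mathbb C^d$. Hence $F(z)=0$.

The function $\frac12\big(F(\zeta)+\overline{F(\bar\zeta)}\big)$ lies in $\mathcal B_R$, vanishes on $Z$, equals one at $x$, and has no larger norm than $F$. Therefore
$$e^{-m}\ge P_R(x\mid Z)\ge cR^{-d}\,|G(x)/C_1|^{1/\kappa}.$$
Since $R\le m^{1/4}$, this gives $|G(x)|\le\frac12e^{-(\kappa-1)m}$ for large $m$.

*Finite differences.* By duality in $\mathcal B_{2R}$, evaluation at any $x\in A$ is within $\frac12e^{-(\kappa-1)m}$ of the span of the functionals $u\mapsto\partial^\alpha u(z)$, with $z\in Z$ and $|\alpha|<d\kappa$. For each $z$ choose signs $\sigma_i(z)\in\{\pm1\}$ pointing into the cube, and set
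$$T_h=\{(z_i+h\sigma_i(z)\alpha_i)_{i\le d}:\ z\in Z,\ \alpha\in\mathbb N^d,\ |\alpha|<d\kappa\}.$$
For small $h$ this is a subset of $\mathcal X$ with at most $J|Z|$ points. By Cauchy's estimates, difference quotients supported on $T_h$ converge to the derivative functionals in dual norm as $h\to0$. Since $A$ is finite, halving $h$ repeatedly yields a suitable $T=T_h$. ∎

## 4 JetSearch: Elimination with a Shrinking Budget

**The key insight.** By Proposition 7, a stage costs a constant times the size of its skeleton. A large skeleton among near-maximizers is a coincidence: several local maxima that can be moved separately happen to be almost equal. To bound its probability, we vary one Gaussian coordinate for each tie and condition on the infinitely many others.

### 4.1 Near-Ties Are Rare

The following is a continuous relative, for many simultaneous ties, of the isolation lemma [16] and of winner-gap bounds [2].

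**Proposition 8.** *There is an integer $a\ge1$ such that the following holds for large $m$ and all $N\ge1$. Outside an event of probability at most $e^{-Nm}$, the set $\{x\in\mathcal X:f(x)\ge f^*-e^{-am}\}$ contains no $m$-independent set of $N+1$ points.*

*Proof.* By Proposition 5 we may assume $N\le(K_1D)^d$. Cover $\mathcal X$ by at most $e^{3dm}$ closed subcubes of diameter at most $e^{-2m}$. Call a tuple of cubes $(Q_0,\dots,Q_N)$ *admissible* if there are distinct points $z_i\in Q_i$ forming an $m$-independent set. Admissibility does not depend on $f$. Fix an admissible tuple, such points, and their cardinal functions $u_0,\dots,u_N$.

*Cardinal functions in $H$.* By Lemma 3(i), $|\nabla u_j|\le Ce^m$ on $\mathcal X$. Thus $|u_j-\mathbf 1_{i=j}|\le Ce^{-m}$ on $Q_i$.

The function $u_j/w_m$ is bounded by $e^{Cm}$ on $\Omega_{R/2}$. Lemma 3(ii) approximates it within $e^{-m}$ by a polynomial $p_j$ of degree at most $CD$. Put $g_j=p_jw_m$, so that $\|g_j-u_j\|_{\mathcal X}\le e^{-m}$. By Lemma 3(iii) there is a constant integer $a_0$ such that, for large $m$,
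$$\|g_j\|_H\le e^{a_0m},\qquad |g_j-\mathbf 1_{i=j}|\le\frac1{4N}\ \text{ on }Q_i.\tag{3}$$
In particular, $g_1,\dots,g_N$ are linearly independent.

*Reduction to $N$ coordinates.* Choose an orthonormal basis of $H$ whose first $N$ elements span $g_1,\dots,g_N$. Then
$$f=f_\perp+\sum_{j=1}^NY_jg_j ,$$
where $Y\sim\mathcal N(0,\Gamma^{-1})$ is independent of $f_\perp$, and $\Gamma$ is the Gram matrix of $g_1,\dots,g_N$ in $H$. By Hadamard's inequality, the density of $Y$ is at most $(\det\Gamma)^{1/2}\le e^{a_0mN}$.

Condition on $f_\perp$. Write $f_y=f_\perp+\sum_jy_jg_j$, and define
$$\Phi_i(y)=\max_{Q_i}f_y-\max_{Q_0}f_y,\qquad i=1,\dots,N.$$
Let $t=|y-y'|_\infty$. By (3), $f_y-f_{y'}$ is within $t/4$ of $y_i-y_i'$ on $Q_i$, and within $t/4$ of zero on $Q_0$. It follows that
$$|\Phi(y)-\Phi(y')|_\infty\ge t/2 .$$
Hence $\{y:|\Phi(y)|_\infty\le\varepsilon\}$ has diameter at most $4\varepsilon$ in the maximum norm, and volume at most $(4\varepsilon)^N$.

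If every $Q_i$ contains a point where $f\ge f^*-\varepsilon$, then $|\Phi(Y)|_\infty\le\varepsilon$. This has probability at most $(4\varepsilon e^{a_0m})^N$.

*Union bound.* There are at most $e^{3dm(N+1)}\le e^{6dmN}$ admissible tuples. Take $\varepsilon=e^{-am}$ with $a=a_0+6d+2$. The total probability is at most $(4e^{-2m})^N\le e^{-Nm}$. ∎

Proposition 8 requires candidates that are optimal to within $e^{-am}$, whereas a skeleton by itself gives accuracy only $e^{-m}$. The jets close this gap.

### 4.2 The Policy

Take $a$ from Proposition 8, and take $J$ from Proposition 7 with $\kappa=2a+3$. Given the budget $n$, set
$$N=\lfloor n/(3J)\rfloor,\qquad m_s=2^sc_0\ell_n,\qquad N_s=\lceil2^{-s}N\rceil,\qquad\theta_s=e^{-(2a+1)m_s}.$$
For fixed $c_0$ and large $n$ we have $D(m_0)\le dc_0n^{1/d}$. We choose the constant $c_0>0$ so small that $(K_1D(m_0))^d\le N$.

Let $A_0\subset\mathcal X$ be a finite grid such that every point of $\mathcal X$ is within $e^{-2m_0}\theta_N$ of it. For $s=0,\dots,N$, JetSearch does the following.

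1. Find an $m_s$-skeleton $Z_s$ of $A_s$. If $|Z_s|>N_s$, abort and recommend any point.
2. Evaluate $f$ on the set $T_s$ that Proposition 7 gives for $Z_s$ and $A_s$.
3. Let $\hat f_s$ be the minimum-norm interpolant of these values in $\mathcal B_{2R(m_s)}$, and set
$$A_{s+1}=\Big\{x\in A_s:\ \hat f_s(x)\ge\max_{A_s}\hat f_s-2\theta_s\Big\}.$$

It then recommends any point of $A_{N+1}$. All choices are made by fixed rules. On every path, the number of evaluations is at most $J\sum_{s=0}^NN_s\le3JN\le n$.

### 4.3 The Upper Bounds

*Proof of Theorem 1(a).* Let $\mathcal E$ be the event that $\|f\|_{2R(m_s)}\le e^{m_s}$ for all $s\le N$. By Lemma 3(iv),
$$\mathbb P(\mathcal E^c)\le2(N+1)\exp(-e^{m_0}/4).$$

Work on $\mathcal E$. Lemma 3(i) gives $|\nabla f|\le e^{2m_0}$ on $\mathcal X$. So a maximizer $x^\circ$ of $f$ on $A_0$ has $f(x^\circ)\ge f^*-\theta_N$.

At each completed stage, (2) and Proposition 7 give $|f-\hat f_s|\le\theta_s$ on $A_s$. Thus $x^\circ$ is never discarded, and every $x\in A_{s+1}$ satisfies
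$$f^*-f(x)\le4\theta_s+\theta_N\le5\theta_s\le e^{-am_{s+1}}.\tag{4}$$

By Proposition 5 and the choice of $c_0$, the policy cannot abort at stage $0$. Suppose it aborts at stage $s\ge1$. By (4), the set $\{f\ge f^*-e^{-am_s}\}$ then contains an $m_s$-independent set of $N_s+1$ points. Proposition 8 concerns all such sets at once, so it applies although $Z_s$ was chosen adaptively. It bounds the probability of this event by $e^{-N_sm_s}\le e^{-Nm_0}$.

If there is no abort, (4) gives $r_n\le e^{-am_{N+1}}\le\exp(-2^N)$. Altogether,
$$\mathbb P\big(r_n>\exp(-2^N)\big)\le Ne^{-Nm_0}+2(N+1)\exp(-e^{m_0}/4)\le e^{-cn\ell_n}.\qquad∎$$

*Proof of the upper bounds in Theorem 1(d).* We have $r_n\le2\|f\|_{\mathcal X}$, which has a finite second moment. By Cauchy–Schwarz, for every $\varepsilon>0$,
$$\mathbb Er_n\le\varepsilon+C\,\mathbb P(r_n>\varepsilon)^{1/2}.$$
Part (a) now gives $\mathbb Er_n\le e^{-cn\ell_n}$.

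Stopping after stage $0$ and recommending a point of $A_1$ is a non-adaptive policy. By (4) and the bound on $\mathbb P(\mathcal E^c)$, its expected regret is at most $e^{-c\ell_n}$. ∎

**Note on hyperparameters.** When $\gamma=2$, the policy can be chosen to depend only on $d$ and $n$ (Appendix A). The length scales affect only how large $n$ must be.

## 5 Lower Bounds

By conditioning on its randomness, we may assume that the policy is deterministic.

We first record a construction. Let $Z\subset\mathcal X$ have at most $n+1$ points, and let $\Delta=\lceil(n+1)^{1/d}\rceil$. By counting dimensions, there is a polynomial $p_Z$ of degree at most $\Delta$ that vanishes on $Z$ and has $\|p_Z\|_{\mathcal X}=1$.

Take $m=\ell_n$, so that $\Delta+1\le CD(m)$. Apply (1) and Lemma 3(iii) to the functions $p_Zw_m$ and $y\mapsto(y_1-x_1)p_Z(y)w_m(y)$. For every $x\in\mathcal X$, this gives
$$\operatorname{sd}\big(f(x)\mid f|_Z\big)\ge e^{-C\ell_n}|p_Z(x)|,\qquad\operatorname{sd}\big(\partial_1f(x)\mid f|_Z\big)\ge e^{-C\ell_n}|p_Z(x)|.\tag{5}$$

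### 5.1 Flat Observations

Worst-case lower bounds often answer every query with zero (e.g. [6]). We estimate how likely the prior is to do almost the same.

*Proof of Theorem 1(b).* Let the policy also evaluate its recommendation. If it repeats a point, evaluate a fresh point in its place. There are then $n'=n+1$ distinct evaluation points $X_1',\dots,X'_{n'}$, and they include the recommendation.

Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation after $t$ evaluations. The kernel is strictly positive definite, so the innovations
$$\zeta_t=\frac{f(X_t')-\mu_{t-1}(X_t')}{\sigma_{t-1}(X_t')}$$
are well defined, independent and standard normal. They are the coefficients of $\mu_{n'}$ in the Gram–Schmidt basis of the functions $k(\cdot,X'_t)$. Hence $\|\mu_{n'}\|_{\mathcal X}\le\|\mu_{n'}\|_H=|\zeta|$.

By (5), for all data there is a point $x$ with $\sigma_{n'}(x)\ge\tau:=e^{-C\ell_n}$. The event $|\zeta|\le\tau/4$ has probability at least
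$$\big(\tau/(8\sqrt{n'})\big)^{n'}\ge e^{-Cn\ell_n}.$$
On this event $f(X_{n+1})\le\tau/4$. Given the data, $f(x)\ge\mu_{n'}(x)+\tau\ge3\tau/4$ with probability at least $0.15$, and then $r_n\ge\tau/2$. ∎

This also gives $\mathbb Er_n\ge e^{-Cn\ell_n}$, the adaptive lower bound in (d).

### 5.2 Doubly Exponential Accuracy Is the Limit

By Lemma 3(iii), the restrictions of functions in $H$ are dense in $C(\mathcal X)$. The support of a centred Gaussian measure is the closure of its reproducing kernel Hilbert space [20], so $f$ has full support. For a sufficiently large constant $L\ge1$, the event
$$\mathcal W=\Big\{f(0)>1+\max_{x\in\mathcal X,\ |x|_\infty\ge1/2}f(x)\Big\}\cap\Big\{\max_{\mathcal X}\|\nabla^2f\|\le L\Big\}$$
therefore has probability $p_0>0$. On $\mathcal W$, for $0<\rho\le1/2$ and $x\in\mathcal X$,
$$f^*-f(x)<\frac{\rho^2}{2L}\quad\Longrightarrow\quad|x|_\infty<\tfrac12\ \text{ and }\ |\nabla f(x)|<\rho.\tag{6}$$
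The first conclusion follows from the definition of $\mathcal W$. If the second failed, a step of length $\rho/L$ along the gradient would stay in $\mathcal X$ and gain at least $\rho^2/(2L)$.

The next argument is an average-case analogue of the order barrier for root finding [4].

*Proof of Theorem 1(c).* Put $\rho_t=\exp(-n^32^t)$, so that $\rho_t=e^{-2n^3}\prod_{1\le i<t}\rho_i$. Suppose $\mathcal W$ holds and $t\le n+1$ is the first index with $|\partial_1f(X_t)|\le\rho_t$. Since $\partial_1f$ is $L$-Lipschitz and $\rho_t\le\rho_i/2$ for $i<t$,
$$|X_t-X_i|\ge\rho_i/(2L)\qquad\text{for all }i<t.\tag{7}$$

Condition (7) is determined by the first $t-1$ observations. When it holds, let $v_i$ be the unit vector from $X_i$ to $X_t$, and consider
$$g(x)=(x-X_t)_1\,w_{n^2}(x)\prod_{i<t}\langle x-X_i,v_i\rangle .$$
This function vanishes at all earlier queries. Lemma 3(iii) with $m=n^2$ gives $\|g\|_H\le e^{Cn^2}$. By (1), the posterior standard deviation of $\partial_1f(X_t)$ is at least
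$$e^{-Cn^2}\prod_{i<t}|X_t-X_i|\ge e^{-Cn^2}(2L)^{-n}\prod_{i<t}\rho_i .$$
So the probability that both (7) and $|\partial_1f(X_t)|\le\rho_t$ hold is at most $e^{Cn^2-2n^3}$.

Summing over $t$, we find that with probability at least $p_0-o(1)$, the event $\mathcal W$ holds and $|\partial_1f(X_{n+1})|>\rho_{n+1}$. By (6), we then have $r_n\ge\rho_{n+1}^2/(2L)>\exp(-3^n)$ for large $n$. ∎

### 5.3 Non-Adaptive Policies

We use the Remez inequality of Brudnyi and Ganzburg [5]. For a polynomial $p$ of total degree at most $j$ and a measurable $U\subseteq\mathcal X$ of positive volume, it states that
$$\|p\|_{\mathcal X}\le\Big(\frac{4d\operatorname{vol}\mathcal X}{\operatorname{vol}U}\Big)^j\sup_U|p|.$$

*Proof of the non-adaptive lower bound in Theorem 1(d).* Let $Z$ be the fixed design, and put $U_t=\{x\in\mathcal X:|p_Z(x)|\le t\}$. The Remez inequality gives $\operatorname{vol}U_t\le Ct^{1/(d\Delta)}$.

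Set $t=e^{-K\ell_n}$ and $\rho=t^2$, where $K$ is a large constant. Suppose $\mathcal W$ holds and $r_n<\rho^2/(2L)$. By (6), $|X_{n+1}|_\infty<1/2$ and $|\nabla f(X_{n+1})|<\rho$. There are two cases.

*The recommendation is outside $U_t$.* By (5), $\partial_1f(X_{n+1})$ has posterior standard deviation at least $te^{-C\ell_n}$. This case therefore has probability at most $te^{C\ell_n}$, which tends to zero when $K$ is large.

*The recommendation is in $U_t$.* By (8) in Appendix A, $|\nabla p_Z|\le e^{C\ell_n}$ on $\mathcal X$. For large $K$, the ball of radius $\rho/L$ about $X_{n+1}$ is thus contained in
$$\{x\in U_{2t}:|\nabla f(x)|\le2\rho\}.$$
The vector $\nabla f(x)$ has a bounded density that does not depend on $x$. So this random set has expected volume at most $C\rho^d\operatorname{vol}U_{2t}$. By Markov's inequality, this case has probability at most $CL^d\operatorname{vol}U_{2t}\le Ce^{-cK}$.

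Choose $K$ so that the two cases together have probability at most $p_0/2$. Then $r_n\ge e^{-4K\ell_n}/(2L)$ with probability at least $p_0/2$, and $\mathbb Er_n\ge e^{-C\ell_n}$. ∎

**Conclusion.** For squared exponential and rational quadratic priors, adaptivity multiplies the exponent of the expected regret by a factor of order $n$, and no policy gains more. Our results count exact evaluations in a fixed dimension. We have not optimized the dependence on $d$, and JetSearch uses very fine grids and finite differences, so we make no claim about running time or numerical stability. Whether a standard acquisition rule such as expected improvement attains the optimal rate remains open.

## A Proof of Lemma 3

**Part (i).** The ball of radius $R_0/2$ about any point of $\Omega_{R'/2}$ lies in $\Omega_{R'}$. The mean value property and Cauchy–Schwarz bound $|u|$ there. Cauchy's estimate then bounds $\nabla u$ on $\mathcal X$.

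**Part (ii).** Let $\varrho=1+R/(2\sqrt d)$. Every point of the filled Bernstein ellipse $\{(\zeta+\zeta^{-1})/2:1\le|\zeta|\le\varrho\}$ is within $\varrho-1$ of $[-1,1]$. Its $d$-fold product therefore lies in the closure of $\Omega_{R/2}$.

By Cauchy's formula, the tensor Chebyshev coefficient of $v$ with index $\alpha$ is at most $2^de^{Km}\varrho^{-|\alpha|}$ in absolute value. Since $\varrho$ is bounded away from one, truncation at degree $\Delta$ has error at most $Ce^{Km}\varrho^{-\Delta}$ on $\mathcal X$. For both values of $\gamma$ we have $D\log\varrho\ge cm$. So $\Delta=\lfloor K'D\rfloor$ suffices when $K'$ is large.

**Part (iii).** Let $p=\sum_\alpha p_\alpha x^\alpha$ have degree at most $\Delta$, where $\Delta\ge1$. Its Chebyshev coefficients are bounded by $2^d\|p\|_{\mathcal X}$. The absolute values of the coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Thus
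$$\sum_\alpha|p_\alpha|\le C^\Delta\|p\|_{\mathcal X}.\tag{8}$$

Let $H_\lambda$ be the reproducing kernel Hilbert space of $e^{-\lambda|x-y|^2/2}$. Its spectral density is $S_\lambda(\omega)=(2\pi\lambda)^{-d/2}e^{-|\omega|^2/(2\lambda)}$. If $\gamma=2$, then $S_\lambda\le CS$ by (A2). If $\gamma=1$, the inequality
$$\frac{|\omega|^2}{2\lambda}\ge\frac{|\omega|}{b}-\frac{\lambda}{2b^2}$$
gives $S_\lambda\le e^{Cm}S$. Since $\|g\|_H^2$ is a fixed multiple of $\int|\hat g|^2/S$, in both cases $\|g\|_H\le e^{Cm}\|g\|_{H_\lambda}$.

The functions $(\lambda^{|\alpha|}/\alpha!)^{1/2}x^\alpha w_m(x)$ form the standard orthonormal basis of $H_\lambda$. With (8) and $\alpha!\le\Delta^{|\alpha|}$, this gives
$$\|pw_m\|_{H_\lambda}\le C^\Delta\max(1,\Delta/\lambda)^{d\Delta/2}\|p\|_{\mathcal X}.\tag{9}$$
For $\Delta=KD$, the prefactor is $e^{O(m)}$, with a constant depending on $K$. When $\gamma=1$ this is because $\Delta/\lambda=K$. When $\gamma=2$ it is because $D\log D\le m$.

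**Part (iv).** Write an orthonormal basis of $H$ as $e_j(x)=\int e^{i\omega\cdot x}\varphi_j(\omega)S(\omega)\,d\omega$, where $(\varphi_j)$ is an orthonormal basis of $L^2(S)$. By (A1), these integrals extend holomorphically to $\Omega_{2R}$. Parseval's identity gives
$$\sum_j|e_j(z)|^2=\int e^{-2\omega\cdot\operatorname{Im}z}S(\omega)\,d\omega .$$
On $\Omega_{2R}$, the right side is at most $C$ if $\gamma=1$, and at most $Ce^{4R^2/b}$ if $\gamma=2$. Hence $v:=\sum_j\|e_j\|_{2R}^2\le e^m$ for large $m$, and $\sum_j\xi_je_j$ converges almost surely in $\mathcal B_{2R}$.

Diagonalizing its covariance writes $\|f\|_{2R}^2/v$ as a convex combination of $\chi_1^2$ variables. Jensen's inequality gives $\mathbb E\exp(\|f\|_{2R}^2/(4v))\le\sqrt2$, and Markov's inequality finishes the proof. ∎

**Constants for $\gamma=2$.** For large $m$ we have $\log\varrho\ge\frac15\log m$. The functions approximated in Propositions 5 and 8 are bounded by $e^{2m}$ on $\Omega_{R/2}$, so degree $21D$ suffices in both. At that degree the prefactor in (9) is at most $e^{(10.5d+o(1))m}$, and $\|\cdot\|_H\le C\|\cdot\|_{H_\lambda}$. We may therefore take $K_1=22$ and $a_0=11d+3$ for every such kernel. The parameters of JetSearch then depend only on $d$ and $n$.
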